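\documentclass{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VoI}{\mathbf{VoI}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\prior}{\bar{p}}
\newcommand{\Conf}{\Delta_A^{\mathrm{c}}(\bar{p})}
\newcommand{\Ker}{\Sigma_A^{\mathrm{i}}(\bar{p})}
\newcommand{\ps}[2]{\langle #1 , #2 \rangle}

\title{Worst Regret and the Value of Information:\\
A Short Proof of the De Lara--Gossner Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a decision problem with finitely many states, an agent who ignores
information and keeps an action that was optimal at her prior incurs a regret.
We consider the worst regret among all such actions, and we show that its
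expectation equals the value of information up to a sharp factor, which is at
most the number of states. The proof consists in choosing a simplex of optimal
actions with maximal volume. We deduce, in a few lines each, the main results of
De Lara and Gossner: 1)~the characterization of valuable information, and 2)~the
three pairs of bounds, based on confidence sets, for undecided agents and for
flexible agents. We also give a short proof of their characterization of
flexibility.
\end{abstract}

\section{Introduction}

What an agent gains from a piece of information is what she would lose, on
average, by ignoring it. If a single action is optimal at her prior belief, it
is clear what ignoring information means: she keeps that action. If several
actions are optimal, there are as many ways to ignore information. They all cost
the same on average, but not at each posterior belief.

De Lara and Gossner~\cite{DG} estimate the value of any information structure
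from the agent's behavior at the prior. Their main results are a criterion for
information to have positive value \cite[Proposition~2]{DG} and three pairs of
bounds \cite[Theorems~3, 5 and~7]{DG}. Ties between optimal actions are the main
obstacle in the first three of these results, and are handled by a different
argument each time.

In this paper, we prove all four results, in full generality, and we handle ties
only once. We call \emph{worst regret} at a belief the largest loss that an
action optimal at the prior can cause at this belief. If optimal actions
$a_1,\dots,a_n$ span a simplex of maximal volume, the worst regret is at most
the sum of their $n$~regrets. Its expectation therefore lies between one and
$n$~times the value of information. It then remains to inspect one explicit
function on the set of beliefs.

For the criterion and the first bounds, we note that this function is Lipschitz
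and that it vanishes, by definition, exactly where all actions optimal at the
prior remain optimal.

For the second bounds, we note that it is a seminorm when the agent is
restricted to the actions optimal at the prior. This is the seminorm that is
sought.

For the third bounds, there are no ties. The regret is of quadratic order near
the prior, and it remains so everywhere because it is convex and Lipschitz.
\medskip

Sect.~\ref{sec:model} recalls the model and defines the worst regret, and
Sect.~\ref{sec:value} states the results. Sect.~\ref{sec:example} shows on an
example that two of the constants are sharp. Sect.~\ref{sec:marginal} interprets
the worst regret as a marginal value of information. Sect.~\ref{sec:literature}
says what is borrowed from earlier work. The proofs of the results in
Sect.~\ref{sec:value} are in the Appendix; they use neither
Sects.~\ref{sec:example}--\ref{sec:literature} nor any result of~\cite{DG}.

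\section{Model, information and regret}
\label{sec:model}

The model is that of~\cite{DG}. There is a finite set~$K$ of at least two states
of nature. The space~$\RR^K$ carries its usual scalar product and Euclidean
norm, and $\Delta\subset\RR^K$ is the simplex of beliefs. The prior
$\prior\in\Delta$ has full support.

\subsection*{Actions and beliefs}

Actions are payoff vectors, and they form a nonempty compact convex set
$A\subset\RR^K$. The \emph{value function} and the \emph{optimal actions} at
$q\in\Delta$ are
\[
v_A(q)=\max_{a\in A}\ps{q}{a}\;,\qquad
A^\star(q)=\{a\in A \mid \ps{q}{a}=v_A(q)\}\;.
\]
Throughout, $C_A$ is any positive number at least equal to the diameter of~$A$,
and
\[
F=A^\star(\prior)\;,\qquad n=1+\dim F\;.
\]
The set~$F$ is nonempty, compact and convex. It lies in a hyperplane, so that
$n\le|K|$.

\subsection*{Information structure}

An \emph{information structure} is a random posterior belief~$\bq$, with values
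in~$\Delta$, such that $\EE[\bq]=\prior$. Its \emph{value} is
\[
\VoI_A(\bq)=\EE[v_A(\bq)]-v_A(\prior)\;.
\]

\subsection*{Regret}

At a belief $q\in\Delta$, the \emph{regret} of an action $a\in A$ and the
\emph{worst regret} are
\begin{equation}
r_a(q)=v_A(q)-\ps{q}{a}\ge 0\;,\qquad
R_A(q)=\max_{a\in F}r_a(q)=\max_{a\in F,\;b\in A}\ps{q}{b-a}\;.
\label{eq:regret}
\end{equation}

\section{On the value of information}
\label{sec:value}

We start with the inequality that takes care of ties. The three subsections that
follow state the results of~\cite{DG}.

\begin{theorem}[Bounds based on the worst regret]
\label{th:regret}
Every information structure~$\bq$ satisfies
\begin{equation}
\EE[R_A(\bq)]\;\ge\;\VoI_A(\bq)\;\ge\;\frac1n\,\EE[R_A(\bq)]\;.
\label{eq:main}
\end{equation}
\end{theorem}

Imagine an adversary who observes the posterior and then breaks the agent's
prior ties against her. The theorem says that he multiplies her expected regret
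by at most~$n$, even though he may have a continuum of actions to choose from.

\subsection{Valuable information}

The \emph{confidence set} is $\Conf=\{q\in\Delta \mid F\subset A^\star(q)\}$. It
contains~$\prior$. We write $d(q,\Conf)$ for the distance from~$q$ to this set.

\begin{proposition}[{\cite[Proposition~2]{DG}}]
\label{pr:valuable}
Given an information structure~$\bq$, the following are equivalent:
\begin{enumerate}
\item $\VoI_A(\bq)=0$;
\item some fixed action $a\in F$ belongs to $A^\star(\bq)$ almost surely;
\item $\bq\in\Conf$ almost surely.
\end{enumerate}
\end{proposition}

\begin{theorem}[{\cite[Theorem~3]{DG}}]
\label{th:confident}
Given $\varepsilon>0$, there is a constant $c_{\prior,A,\varepsilon}>0$ for which
all information structures~$\bq$ satisfy
\begin{equation}
C_A\,\EE\big[d(\bq,\Conf)\big]\;\ge\;\VoI_A(\bq)\;\ge\;
c_{\prior,A,\varepsilon}\,\PP\big\{d(\bq,\Conf)\ge\varepsilon\big\}\;.
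\label{eq:confident}
\end{equation}
\end{theorem}

\subsection{Undecided}

The \emph{indifference kernel} is the subspace $\Ker=(F-F)^\perp$ of directions
that break no tie in~$F$. The next result is stated in~\cite{DG} for some
seminorm with this kernel. We can take the width of~$F$, divided by~$n$.

\begin{theorem}[{\cite[Theorem~5]{DG}}]
\label{th:undecided}
The formula $\|s\|_{\Ker}=\frac1n\max_{a,b\in F}\ps{s}{b-a}$ defines a seminorm
on~$\RR^K$ with kernel~$\Ker$, and all information structures~$\bq$ satisfy
\begin{equation}
C_A\,\EE\|\bq-\prior\|\;\ge\;\VoI_A(\bq)\;\ge\;\VoI_F(\bq)\;\ge\;
\EE\|\bq-\prior\|_{\Ker}\;.
\label{eq:undecided}
\end{equation}
\end{theorem}

\subsection{Flexible}

Functions on~$\Delta$ are differentiated along the subspace
$W=\{s\in\RR^K\mid\sum_k s_k=0\}$.

\begin{proposition}[{\cite[Proposition~6]{DG}}]
\label{pr:flexible}
When the boundary~$\partial A$ is a $C^2$ hypersurface of~$\RR^K$, the following
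are equivalent:
\begin{enumerate}
\item the mapping $q\mapsto A^\star(q)$ is single-valued near~$\prior$, and is a
local diffeomorphism at~$\prior$ from~$\Delta$ to~$\partial A$;
\item the set~$F$ is a single point, at which all principal curvatures of~$A$
are positive;
\item the function~$v_A$ is twice differentiable at~$\prior$, and its Hessian
there is positive definite.
\end{enumerate}
\end{proposition}

The agent is then called \emph{flexible} at~$\prior$. The last bounds need only
Item~3, with no assumption on~$\partial A$.

\begin{theorem}[{\cite[Theorem~7]{DG}}]
\label{th:flexible}
Let the agent be flexible at~$\prior$ or, more generally, let Item~3 above hold.
There are constants $C_{\prior,A},c_{\prior,A}>0$ for which all information
structures~$\bq$ satisfy
\begin{equation}
C_{\prior,A}\,\EE\|\bq-\prior\|^2\;\ge\;\VoI_A(\bq)\;\ge\;
c_{\prior,A}\,\EE\|\bq-\prior\|^2\;.
\label{eq:flexible}
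\end{equation}
\end{theorem}

\section{A guessing example}
\label{sec:example}

\begin{example}
The agent names a state. She earns~$1$ if she is right and~$0$ otherwise. Thus,
$A$ is the convex hull of the canonical basis of~$\RR^K$, and
$v_A(q)=\max_k q_k$.
\end{example}

First, let the prior be uniform. Then $F=A$, $n=|K|$ and
$R_A(q)=\max_k q_k-\min_k q_k$. Suppose that the agent is shown one wrong state,
drawn uniformly. Her posterior is uniform on the $n-1$ other states, so that
\[
\VoI_A(\bq)=\frac1{n-1}-\frac1n=\frac1n\cdot\frac1{n-1}
=\frac1n\,\EE[R_A(\bq)]\;.
\]
Hence the factor $1/n$ in~\eqref{eq:main} cannot be improved.

Second, let $|K|=2$ and $\prior=(3/4,1/4)$, and suppose that the state is
revealed. Then $\Conf=\{q\in\Delta\mid q_1\ge1/2\}$, $\VoI_A(\bq)=1/4$ and
$\EE[d(\bq,\Conf)]=1/(4\sqrt2)$. The upper bound in~\eqref{eq:confident} is an
equality when $C_A$ is the diameter~$\sqrt2$ of~$A$.

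\section{The marginal value of information}
\label{sec:marginal}

The worst regret is the marginal value of a rare signal. Fix $q\in\Delta$. For
small $\theta>0$, let $\bq^\theta$ equal~$q$ with probability~$\theta$, and
$(\prior-\theta q)/(1-\theta)$ otherwise. This is an information structure
because $\prior$ has full support.

\begin{proposition}
\label{pr:marginal}
We have $\lim_{\theta\to0}\frac1\theta\VoI_A(\bq^\theta)=R_A(q)$.
\end{proposition}

\begin{proof}
From $\VoI_A(\bq^\theta)=\theta v_A(q)+\max_{b\in A}\ps{\prior-\theta q}{b}
-v_A(\prior)$, we get
\[
\frac1\theta\VoI_A(\bq^\theta)
=\max_{b\in A}\Big(r_b(q)-\frac1\theta\,r_b(\prior)\Big)\;.
\]
Taking $b\in F$ shows that this is at least $R_A(q)\ge0$. It is at most
$r_{b_\theta}(q)$, where $b_\theta$ is a maximizer. As
$r_{b_\theta}(\prior)\le\theta\,r_{b_\theta}(q)\to0$, all cluster points
of~$b_\theta$ lie in~$F$, so that $\limsup r_{b_\theta}(q)\le R_A(q)$.
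\end{proof}

Consider two action sets $A$ and~$B$, with the same prior, and a constant $C>0$.
If $\VoI_B\le C\,\VoI_A$ for all information structures, then $R_B\le C R_A$ by
Proposition~\ref{pr:marginal}. Conversely, if $R_B\le CR_A$, then
$\VoI_B\le C|K|\,\VoI_A$ by Theorem~\ref{th:regret}. Thus, up to constants, the
worst regret and the value of information determine each other.

\section{Related literature}
\label{sec:literature}

The closest work is~\cite{DG}, to which Propositions~\ref{pr:valuable}
and~\ref{pr:flexible} and Theorems~\ref{th:confident}, \ref{th:undecided}
and~\ref{th:flexible} are due. We also keep several of its steps: writing the
value of information as an expected regret, the Lipschitz and compactness
estimates, and the comparison of the regret with a square distance. The
function~$R_A$ appears in the Appendix of~\cite{DG}, in another form and under
the name~$\varphi_A^+$, along with the easy upper bound in~\eqref{eq:main}.

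The simplification comes from the lower bound in~\eqref{eq:main}, which is not
in~\cite{DG}. It replaces three separate arguments. For
Proposition~\ref{pr:valuable}, De Lara and Gossner exchange ``for all $a\in F$''
and ``almost surely'' through a dense subset of~$F$ and a closure argument. For
Theorem~\ref{th:confident}, they characterize the confidence set by exposed
faces and normal cones, and prove a lemma on the relative interior of~$F$. For
Theorem~\ref{th:undecided}, they build a seminorm from an affine basis of~$F$,
identify its kernel, and average over the basis by means of Minkowski sums; this
averaging is the nearest antecedent of our argument. In addition, their proof of
Proposition~\ref{pr:flexible} goes through the spherical image map, the
Weingarten map and their reverses. We use instead the classical Legendre
transformation \cite[Sect.~26]{Rockafellar} in one chart.

Two details differ, with no effect on the statements in~\cite{DG}. The proof
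given there of Theorem~\ref{th:confident} takes
$C_A=\inf_{a\in A}\sup_{b\in A}\|a-b\|$, which is too small in the second case of
Sect.~\ref{sec:example}. The proof given there of Theorem~\ref{th:flexible}
extends $r_a(q)/\|q-\prior\|^2$ continuously to~$\prior$, which is possible only
if the Hessian is a multiple of the identity. We do not need this extension.

The ingredients of Theorem~\ref{th:regret} are known in other settings.
Measuring a piece of news by its value in a decision problem is studied by
Frankel and Kamenica~\cite{FK}. Maximizing a volume in order to bound
coordinates by one is Auerbach's argument, which also yields the barycentric
spanners of Awerbuch and Kleinberg~\cite{AK}. The factor~$n$ reflects the
classical fact that the Minkowski asymmetry of a convex body is at most its
dimension (see~\cite{Grunbaum}). Matsumoto and Kimura \cite[Corollary~2]{MK}
deduce from this fact a bound of the same form on the information that a
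physical system can store.

Finally, moment bounds on the gap in Jensen's inequality, of the kind found in
Theorem~\ref{th:flexible}, are derived from growth conditions in~\cite{GSR}. The
exact comparison of two agents' values of information, at all priors at once, is
characterized in~\cite{DeLara}; the comparison in Sect.~\ref{sec:marginal} is at
one prior and up to a constant.

\appendix

\section{Appendix}

\subsection{Elementary properties of the regret}

Since $\EE\ps{\bq}{a}=\ps{\prior}{a}=v_A(\prior)$ for $a\in F$, we have
\begin{equation}
\VoI_A(\bq)=\EE[r_a(\bq)]\;,\qquad\forall a\in F\;.
\label{eq:identity}
\end{equation}
Since $r_a(q)=0$ means that $a\in A^\star(q)$, we have
\begin{equation}
R_A(q)=0\iff q\in\Conf\;.
\label{eq:zero}
\end{equation}
By~\eqref{eq:regret}, $R_A$ is a maximum of linear forms of norm at most~$C_A$.
It is therefore $C_A$-Lipschitz, and \eqref{eq:zero} gives
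\begin{equation}
R_A(q)\le C_A\,d(q,\Conf)\le C_A\|q-\prior\|\;,\qquad\forall q\in\Delta\;.
\label{eq:lipschitz}
\end{equation}

\subsection{Proofs of the results in Sect.~\ref{sec:value}}

\begin{proof}[Proof of Theorem~\ref{th:regret}]
The upper bound follows from~\eqref{eq:identity}, and so does the lower bound if
$n=1$. If $n\ge2$, choose by compactness $a_1,\dots,a_n\in F$ whose convex hull
has maximal $(n-1)$-dimensional volume. This volume is positive, as
$\dim F=n-1$, so that any $a\in F$ can be written as $a=\sum_i\lambda_ia_i$ with
$\sum_i\lambda_i=1$. Replacing the vertex~$a_i$ by~$a$ multiplies the height
over the opposite facet, hence the volume, by~$|\lambda_i|$. By maximality,
$\lambda_i\le1$. As regrets are nonnegative and affine in the action, we obtain
\[
r_a=\sum_{i=1}^n\lambda_i\,r_{a_i}\le\sum_{i=1}^n r_{a_i}\;.
\]
Thus $R_A\le\sum_i r_{a_i}$, and \eqref{eq:identity} gives
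$\EE[R_A(\bq)]\le n\,\VoI_A(\bq)$.
\end{proof}

\subsubsection{Valuable information}

\begin{proof}[Proof of Proposition~\ref{pr:valuable}]
A nonnegative random variable has zero mean if and only if it vanishes almost
surely. Hence Items~1 and~2 are equivalent by~\eqref{eq:identity}, and Items~1
and~3 are equivalent by~\eqref{eq:main} and~\eqref{eq:zero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:confident}]
The upper bound follows from~\eqref{eq:main} and~\eqref{eq:lipschitz}.
By~\eqref{eq:zero}, the continuous function~$R_A$ is positive on the compact
(possibly empty) set $Q=\{q\in\Delta\mid d(q,\Conf)\ge\varepsilon\}$. Thus
$R_A\ge m\mathbf{1}_Q$ for some $m>0$, and \eqref{eq:main} gives the lower bound
with $c_{\prior,A,\varepsilon}=m/n$.
\end{proof}

\subsubsection{Undecided}

\begin{proof}[Proof of Theorem~\ref{th:undecided}]
By symmetry in $a$ and~$b$, we have
$\|s\|_{\Ker}=\frac1n\max_{a,b\in F}|\ps{s}{b-a}|$. This is a seminorm whose
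kernel is $(F-F)^\perp$, and this kernel contains~$\prior$.

The first inequality in~\eqref{eq:undecided} follows from~\eqref{eq:main}
and~\eqref{eq:lipschitz}. The second holds because $v_A\ge v_F$, with equality
at~$\prior$. The third is Theorem~\ref{th:regret} for the action set~$F$:
all its elements are optimal at~$\prior$, so that
$\frac1nR_F(q)=\|q\|_{\Ker}=\|q-\prior\|_{\Ker}$ by~\eqref{eq:regret}.
\end{proof}

\subsubsection{Flexible}

Fix $a\in F$. The convex function~$r_a$ differs from~$v_A$ by a linear function,
and attains its minimum~$0$ at the relative interior point~$\prior$ of~$\Delta$.
Hence, under Item~3 of Proposition~\ref{pr:flexible}, it has zero gradient and
positive definite Hessian at~$\prior$. In that case, Taylor's formula provides
$m,M>0$ and $0<\delta\le1$ such that, for $q\in\Delta$,
\begin{equation}
\|q-\prior\|\le\delta\;\Longrightarrow\;
m\|q-\prior\|^2\le r_a(q)\le M\|q-\prior\|^2\;.
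\label{eq:local}
\end{equation}
The two proofs below are independent of each other.

\begin{proof}[Proof of Proposition~\ref{pr:flexible}]
We give $b\in\RR^K$ the affine coordinates $(x,y)\in W\times\RR$, where $x$ is
the orthogonal projection of $b-a$ on~$W$ and $y=\ps{\prior}{a-b}$. For
$s\in W$, we have $\ps{\prior+s}{b-a}=\ps{s}{x}-y$. For small~$s$, the vector
$\prior+s$ is a belief, and
\begin{equation}
r_a(\prior+s)=\max_{(x,y)\in A}\big(\ps{s}{x}-y\big)\;.
\label{eq:legendre}
\end{equation}
The set~$A$ contains the origin and lies in $\{y\ge0\}$, so that $\partial A$ is
tangent to $\{y=0\}$ at the origin. Moreover, $A$ has nonempty interior, since a
compact hypersurface cannot lie in a hyperplane. Near the origin, $A$ is
therefore the epigraph of a convex $C^2$ function~$f$ with $f(0)=0$ and
$\nabla f(0)=0$. A local maximum of a linear function on a convex set is global,
so that, for small $x$ and~$s$,
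\begin{equation}
(x,f(x))\in A^\star(\prior+s)\iff s=\nabla f(x)\;.
\label{eq:foc}
\end{equation}
Let $H$ be the (positive semidefinite) Hessian of~$f$ at~$0$. In the chart~$x$,
the second fundamental form of~$\partial A$ at~$a$ is $H/\|\prior\|$, so that the
principal curvatures at~$a$ are all positive if and only if $H$ is invertible.
We show that each item is equivalent to the invertibility of~$H$.

Suppose that $H$ is invertible. Then $\nabla f$ has a $C^1$ inverse~$\xi$
near~$0$. Optimal actions lie on~$\partial A$; hence, by~\eqref{eq:foc}, for
small~$s$, the point $(\xi(s),f(\xi(s)))$ is an isolated point of the convex set
$A^\star(\prior+s)$, and so is its only point. This gives Items~1 and~2. By the
chain rule, $r_a(\prior+s)=\ps{s}{\xi(s)}-f(\xi(s))$ has gradient~$\xi(s)$, hence
Hessian~$H^{-1}$ at $s=0$. This gives Item~3.

Conversely, Item~2 makes $H$ invertible, as seen above. Under Item~1, the
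$x$-coordinate $\xi(s)$ of $A^\star(\prior+s)$ is differentiable, and
$\xi(\nabla f(x))=x$ near~$0$ by~\eqref{eq:foc}; the chain rule shows that $H$ is
invertible. Under Item~3, we use~\eqref{eq:legendre} and~\eqref{eq:local} with
$s=x/(2M)$ to get $f(x)\ge\ps{s}{x}-M\|s\|^2=\|x\|^2/(4M)$ for small~$x$, and $H$
is invertible again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flexible}]
Let $q\in\Delta$ and $t=\delta/2$. As $\|q-\prior\|\le2$ and $r_a(\prior)=0$,
convexity and~\eqref{eq:local} give
\[
r_a(q)\ge\frac1t\,r_a\big(\prior+t(q-\prior)\big)\ge mt\,\|q-\prior\|^2\;.
\]
If $\|q-\prior\|\le\delta$, then $r_a(q)\le M\|q-\prior\|^2$. Otherwise,
$r_a(q)\le R_A(q)\le(C_A/\delta)\|q-\prior\|^2$ by~\eqref{eq:lipschitz}. Taking
expectations and using~\eqref{eq:identity}, we obtain~\eqref{eq:flexible} with
$c_{\prior,A}=m\delta/2$ and $C_{\prior,A}=\max\{M,C_A/\delta\}$.
\end{proof}

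\end{document}
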